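# A Short Proof of the Hypothesis Space Theorem for a 'Similarity Learning' IBL Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** *VS-CBR* [7] is an instance-based learner for monomials that chooses both a case base and a set of feature weights. The central result of Griffiths and Bridge's analysis [5] is that its hypotheses are exactly the concepts represented, under the unweighted measure, by correctly labelled case bases with at most one positive exemplar. This paper proves that result from the definitions by a single substitution: on each bit of weight zero, copy the positive exemplar's value into every negative exemplar. The nesting of the hypothesis spaces and the PAC bound follow, and the same substitution proves the nesting result for the constituent learner *CB2*.

## 1 Introduction

An instance-based learning (IBL) algorithm can hold what it has learnt in two places, its case base and its similarity measure. When both depend on the sample, it is not obvious which concepts the algorithm can output. Griffiths and Bridge [5, Propn 4] answer this question exactly for Wess and Globig's algorithm *VS-CBR* [7]. They deduce that its hypothesis spaces are nested according to the number of relevant variables, and hence obtain a PAC upper bound that is monotone in that number.

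This paper gives a direct proof of their characterisation. The route described in [5] has two stages. The hypothesis space is first expressed through a measure that varies with the case base [5, Propn 3], and the monotone convergence of the weights is then invoked to pass to a single measure. The proof here needs neither the intermediate characterisation nor the history of the weights, and it uses no induction and no auxiliary lemma. It rewrites the learner's final output in one step, which is checked by an identity about a single bit. The proofs for [5] are deferred to Griffiths' thesis [4], which I have not been able to consult. My comparison is therefore with the route set out in [5], and I cannot exclude that the thesis contains a similar substitution.

The nearest other work concerns Boolean nearest neighbour representations under a fixed Hamming distance, as studied by Hajnal, Liu and Turán [6]. It is routine there that bits shared by two exemplars cancel when distances are compared; see, for example, Anthony [1, proof of Thm 5.1]. Čepek and Glišić [3, Thm 5.2] project negative exemplars onto a subcube in order to test implicants. The substitution below is also such a projection, used here to eliminate learnt weights.

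## 2 Definitions

The setting is that of [5]. Descriptions are elements of $D_N=\{0,1\}^N$, and a *concept* is a function $D_N\to\{0,1\}$. A *monomial* is a conjunction of literals, and a bit is *relevant* to it if the corresponding variable occurs in it. Write $M_N$ for the monomial concepts, and $M_{N,k}$ for those with $k$ literals on distinct variables.

A *case base* $CB$ is a set of *exemplars* $(d,n)\in D_N\times\{0,1\}$, called positive when $n=1$ and negative when $n=0$. The notation $CB\subseteq t$ means that $t(d)=n$ for each of them.

For weights $w\in\{0,1\}^N$, define a distance and a similarity measure by

$$\rho_w(x,y)=\sum_{i=1}^N w_i\,|x_i-y_i|,\qquad \sigma_w(x,y)=1-\frac{\rho_w(x,y)}{\sum_i w_i}.$$

When every weight is 1, these are written $\rho_H$ and $\sigma_H$. Greater similarity means smaller distance, so the classification rule of [5] is

$$h_{\langle CB,\sigma_w\rangle}(x)=1\iff \exists (p,1)\in CB\ \ \forall (q,0)\in CB:\ \ \rho_w(x,q)-\rho_w(x,p)>0. \tag{1}$$

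Rule (1) also makes sense when all weights are zero. Below, this happens only for the constant target 1, where there is no negative exemplar and the measure is never evaluated.

A *training sample* for $t$ is a finite, possibly empty, sequence of examples $(d,t(d))$. The *hypothesis space* $H_t^L$ of a learner $L$ is the set of its outputs on training samples for $t$. For a set $C$ of concepts, $H_C^L=\bigcup_{t\in C}H_t^L$.

## 3 Instance-Based Learning Algorithm *VS-CBR*

On a training sample, *VS-CBR* returns $h_{\langle CB,\sigma_w\rangle}$, where:

- $CB$ consists of the first positive example, if there is one, and all the negative examples.
- $w_i=0$ if two positive examples differ on bit $i$, and $w_i=1$ otherwise.

The pseudocode in [5, Fig. 1] computes these weights with two flags per bit. Each flag is cleared when a positive example takes the opposite value, and the weight is zero exactly when both have been cleared.

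## 4 Direct Analysis of *VS-CBR*

The hypothesis space matters because its size bounds the number of examples a learner needs.

**Definition 1. Sample Complexity (cf. [5, Defn 1]).** For $0<\delta,\epsilon<1$, let $m_L(t,\delta,\epsilon)$ be the least $m$ with the following property: under every distribution on $D_N$, the output of $L$ on $m$ independent examples of $t$ has error below $\epsilon$ with probability above $1-\delta$. Let $m_L(C,\delta,\epsilon)$ be its maximum over $t\in C$.

**Theorem 2 (cf. [2, Thm 2.2]).** *Suppose that $L$ is consistent, that is, its output agrees with every training sample for $t$ that it is given. Then*

$$m_L(t,\delta,\epsilon)\le\left\lceil\frac1\epsilon\ln\frac{|H_t^L|}{\delta}\right\rceil .$$

*Proof.* Let $m$ be the right-hand side. A concept with error at least $\epsilon$ agrees with $m$ independent examples with probability at most $(1-\epsilon)^m<\delta/|H_t^L|$. Take a union bound over $H_t^L$. ∎

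The main theorem, which does not depend on this standard bound, identifies the hypothesis space of *VS-CBR*. The idea of the proof is that a bit can be removed from the comparison in (1) in two ways: by giving it weight zero, or by making the two exemplars agree on it.

**Theorem 3 [5, Propn 4].** *For every $t\in M_N$,*

$$H_t^{VS\text{-}CBR}=\{\,h_{\langle CB,\sigma_H\rangle}\mid CB\subseteq t\text{ and }CB\text{ has at most one positive exemplar}\,\}.$$

*Proof.* On a sample with at most one positive example, *VS-CBR* stores every example and leaves every weight at 1. Listing a case base as a sample therefore proves $\supseteq$. The same observation proves $\subseteq$ for samples with no positive example.

For any other sample, let $p$ be the stored positive example and $w$ the weights returned. For each negative example $q$, define

$$q'_i=\begin{cases}q_i&\text{if }w_i=1,\\ p_i&\text{if }w_i=0,\end{cases} \tag{2}$$

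and let $CB'$ consist of $(p,1)$ and all the pairs $(q',0)$. Positive examples of a monomial agree on its relevant bits, so those bits have weight 1 and are unchanged by (2). Thus $t(q')=t(q)=0$, and $CB'\subseteq t$.

For every $x\in D_N$ and every bit $i$,

$$w_i\bigl(|x_i-q_i|-|x_i-p_i|\bigr)=|x_i-q'_i|-|x_i-p_i|, \tag{3}$$

since the two sides are identical if $w_i=1$ and both vanish if $w_i=0$. Summing over $i$ gives

$$\rho_w(x,q)-\rho_w(x,p)=\rho_H(x,q')-\rho_H(x,p).$$

By (1), the output of *VS-CBR* is $h_{\langle CB',\sigma_H\rangle}$. ∎

For example, let $t(x)=x_1$ and take the sample $(1111,1),(1110,1),(0000,0)$. The weights are $(1,1,1,0)$, and (2) replaces $0000$ by $0001$. The weighted and unweighted representations both compute the majority of the first three bits.

The dependence on the number of relevant variables now follows by the specialisation argument of [5].

**Corollary 4 [5, Cor 5].** *For $1\le k\le k'\le N$,*

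$$H_{M_{N,k}}^{VS\text{-}CBR}\subseteq H_{M_{N,k'}}^{VS\text{-}CBR}.$$

*Proof.* Let $t\in M_{N,k}$, and let $CB\subseteq t$ have at most one positive exemplar. Let $p$ be that exemplar's description, or any positive instance of $t$ if there is none. Form $t'\in M_{N,k'}$ by adding to $t$ a further $k'-k$ literals, on unused variables, that are true at $p$. Then $p$ remains positive and every negative instance remains negative, so $CB\subseteq t'$. Apply Theorem 3 to $t$ and to $t'$. ∎

**Corollary 5 (cf. [5, Sections 4 and 6]).** *For $1\le k\le N$,*

$$m_{VS\text{-}CBR}(M_{N,k},\delta,\epsilon)\le\left\lceil\frac1\epsilon\ln\frac{\bigl|H_{M_{N,k}}^{VS\text{-}CBR}\bigr|}{\delta}\right\rceil,$$

*and this bound is non-decreasing in $k$.*

*Proof.* By Theorem 2 and Corollary 4, it suffices to check consistency. A negative example is stored and is at distance 0 from itself, so (1) rejects it. A positive example is at $\rho_w$-distance 0 from the stored positive exemplar. It differs from each negative example on some relevant bit, which has weight 1, so (1) accepts it. ∎

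## 5 Constituent Analysis of *VS-CBR*

To isolate the cost of collecting cases, Griffiths and Bridge study a learner *CB2* that is given the ideal weights in advance. It stores every example, and uses weight 1 on exactly the bits relevant to the target. They state a separate nesting result for this learner, which is another consequence of identity (3).

**Proposition 6 [5, Propn 8].** *For $1\le k\le k'\le N$,*

$$H_{M_{N,k}}^{CB2}\subseteq H_{M_{N,k'}}^{CB2}.$$

*Proof.* Let $h$ be the output of *CB2* on a sample for $t\in M_{N,k}$, and let $w$ be the ideal weights for $t$. If there is no positive example, then $h$ is constantly 0, which is the output on the empty sample for any target. Otherwise the positive examples agree on all bits of weight 1, so all but one of them, $p$, can be discarded without changing $h$.

Extend $t$ to $t'\in M_{N,k'}$ by literals true at $p$, and let $v$ be the ideal weights for $t'$. For each negative example $q$, define $q'$ by (2). Then $t(q')=t(q)=0$, so $t'(q')=0$. Hence $(p,1)$ and the pairs $(q',0)$ form a training sample for $t'$. Since $v_iw_i=w_i$, multiplying (3) by $v_i$ and summing gives

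$$\rho_w(x,q)-\rho_w(x,p)=\rho_v(x,q')-\rho_v(x,p).$$

By (1), *CB2* outputs $h$ on this sample for $t'$. ∎

## 6 Conclusions

Section 4 proved the characterisation of the hypothesis space of *VS-CBR*, for every monomial target, by one change to the negative exemplars. Section 5 showed that the same change accounts for the nesting of the hypothesis spaces of *CB2*. As in [5], the nesting orders upper bounds on sample complexity, and no ordering of the sample complexities themselves is asserted.

The argument depends on two properties of the learner:

1. There is a single positive exemplar, so every negative exemplar can be made to agree with it on the ignored bits.
2. Only irrelevant bits are ignored, so this change preserves the labels.

Whenever a correctly labelled case base and a vector of binary weights have these two properties, the weights can be absorbed into the case base, whatever rule was used to learn them.
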